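# Tracking a Time Varying Parameter: A Proof by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernardi, Lanconelli and Lauria bounded the asymptotic mean square error of an online simplified maximum likelihood scheme and found the learning rate that minimizes their bound. We give a short proof of both statements. The error is estimated after an arbitrary deterministic shift. A move of the true parameter then only changes the shift, and the bound follows by induction from one orthogonality relation and the triangle inequality. No recursion is solved, no series is summed, and the error is not split into bias and variance. The estimate holds at every time and from every starting point, with no dimensional factor in the drift term. The formula for the learning rate reduces to the factorization of a difference of cubes.

**Keywords** Online optimization · Maximum likelihood · Exponential smoothing · Tracking error

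**Mathematics Subject Classification** 65K05 · 62F12 · 62L20

## 1 Introduction

Constant step size methods for following a moving optimum appear in several fields. For deterministic gradient descent see [9, Chapter 6.3]. Stochastic versions are treated in [5], [7] and, for log-likelihoods, in [8]. The linear recursion studied here is known in forecasting as exponential smoothing [3], and in machine learning as the momentum average of stochastic gradients [4].

Bernardi, Lanconelli and Lauria [2] applied this recursion to one observation maximum likelihood estimators (MLEs). Their main result, [2, Theorem 3.4], bounds the limiting mean square error and optimizes the bound over the learning rate. The proof, like that of the related result in [1], solves a recursion for the mean error, inserts the solution into a second recursion for the mean square error, and solves that one as well.

The shortest earlier approach known to us writes the iterate as a weighted average of the data and estimates drift and noise separately. Versions of it are used in [4], [7] and [6]. The closest is that of Demidovich and Richtárik: their formula [6, (27)], with a window of length one, gives the exact worst-case limiting error for Gaussian observations.

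In this paper we prove the theorem of [2] without that decomposition. A single inequality for the mean square error, once required for all deterministic shifts, reproduces itself in one step of the scheme.

## 2 The Framework

Let $\{X_t\}_{t\ge1}$ be independent random vectors with $X_t\sim p(\cdot|\lambda_t^\star)$, where the parameters $\lambda_t^\star\in\Lambda\subset\mathbb R^d$ are deterministic and unknown. Denote by $T(X_t)$ the maximizer of $\lambda\mapsto\ln p(X_t|\lambda)$. Given a point $\lambda_1\in\mathbb R^d$ and a learning rate $0<\alpha<1$, the scheme of [2] is

$$\lambda_{t+1}:=\lambda_t+\alpha\,(T(X_t)-\lambda_t),\qquad t\ge1. \tag{2.1}$$

The iterate $\lambda_{t+1}$ serves as the estimate of $\lambda_t^\star$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|Z\|^2_{\mathbb L^2(\Omega)}:=\mathbb E[\|Z\|^2]$.

## 3 Statement of the Main Result

The hypotheses are those of [2], except that we do not need a closed form for $T$.

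**Assumption 3.1** *(Unbiased MLE)* For every $t\ge1$, $\mathbb E[T(X_t)]=\lambda_t^\star$.

**Assumption 3.2** *(Bounded variance)* For some $M>0$ and every $t\ge1$, $\mathbb E[\|T(X_t)-\lambda_t^\star\|^2]\le dM$.

**Assumption 3.3** *(Lipschitz parameter)* For some $K>0$ and every $t\ge1$, $\|\lambda_{t+1}^\star-\lambda_t^\star\|\le K$.

The following statement is [2, Theorem 3.4], preceded by a finite time estimate.

**Theorem 3.4** *Under Assumptions 3.1, 3.2 and 3.3, for every $\lambda_1\in\mathbb R^d$, $0<\alpha<1$ and $t\ge1$, the iterates (2.1) satisfy*

$$\|\lambda_{t+1}-\lambda_t^\star\|^2_{\mathbb L^2(\Omega)}\le\frac{\alpha dM}{2-\alpha}+\left(\frac{(1-\alpha)K}{\alpha}+(1-\alpha)^t\|\lambda_1-\lambda_1^\star\|\right)^2. \tag{3.1}$$

*In particular,*

$$\limsup_{t\to\infty}\|\lambda_{t+1}-\lambda_t^\star\|^2_{\mathbb L^2(\Omega)}\le\frac{\alpha dM}{2-\alpha}+\frac{(1-\alpha)^2dK^2}{\alpha^2}. \tag{3.2}$$

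*The right hand side of (3.2) has a unique minimizer in $(0,1)$, namely*

$$\bar\alpha=\frac{6\vartheta}{\vartheta^2+4\vartheta+1},\qquad \vartheta:=\left(1+\frac{27M}{K^2}+3\sqrt3\sqrt{\frac{2M}{K^2}+\frac{27M^2}{K^4}}\right)^{1/3}. \tag{3.3}$$

**Remark 3.1** By (3.1), the factor $dK^2$ in (3.2) can be lowered to $K^2$. The minimizer of this smaller bound is (3.3) with $K^2/d$ in place of $K^2$. For Gaussian observations the smaller constant already appears in [6, (27)].

**Remark 3.2** The proof in [2] starts from zero initial error. It uses the explicit solutions of two coupled recursions, a completion of squares, a telescoping sum and Hölder's inequality, followed by a change of variable and Cardano's formula.

The bias–variance approach is already much shorter. It needs an estimate for the mean error, a second estimate for the variance, and the identity that recombines them. Each estimate requires its own geometric series or its own induction.

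Section 6.1 has one induction, and neither the mean nor the variance of the iterates enters it. Its ingredients are standard. Leaving the comparison point free is customary in online convex optimization [10], and the radius $R_t$ used there is the usual deterministic tracking bound, as in [9]. Our contribution is to combine them in the inductive statement (6.2).

## 4 Examples

Neither example is needed for the proof.

### 4.1 A Gaussian Mean in Uniform Motion

Linear motion is the worst case, as noted in [2, Remark 3.3] and in [6]. Fix a unit vector $v$, and take $\lambda_t^\star=tKv$, $T(X_t)=X_t\sim\mathcal N(\lambda_t^\star,MI_d)$ and $\lambda_1=\lambda_1^\star-(K/\alpha)v$. Then (2.1) preserves the relation $\mathbb E[\lambda_t]=\lambda_t^\star-(K/\alpha)v$, and

$$\|\lambda_{t+1}-\lambda_t^\star\|^2_{\mathbb L^2(\Omega)}=\frac{\alpha dM}{2-\alpha}\left(1-(1-\alpha)^{2t}\right)+\frac{(1-\alpha)^2K^2}{\alpha^2}.$$

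The two sides of (3.1) therefore have the same limit, in every dimension.

### 4.2 The Induction Without a Shift

Put $r_t:=\|\lambda_{t+1}-\lambda_t^\star\|_{\mathbb L^2(\Omega)}$. Orthogonality and Minkowski's inequality give

$$r_t^2\le(1-\alpha)^2(r_{t-1}+K)^2+\alpha^2dM,$$

but this is too weak to prove (3.2). For $d=K=1$, $M=7$ and $\alpha=1/2$ it allows $r_t^2=4$ for all $t$, whereas (3.2) gives $10/3$. The loss occurs because Minkowski's inequality lets the move of the parameter align with the past noise. Treating the move as a deterministic shift avoids this loss.

## 5 Conclusions

The tracking bound of [2] follows from a one step computation, which also covers finite times and arbitrary starting points. The computation uses only the inner product of $\mathbb R^d$, so it applies unchanged to matrix parameters with the Frobenius norm.

## 6 Proof of the Main Result

### 6.1 Proof of (3.1) and (3.2)

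Set $\beta:=1-\alpha$, $\lambda_0^\star:=\lambda_1^\star$ and $e_t:=\lambda_{t+1}-\lambda_t^\star$ for $t\ge0$. The right hand side of (3.1) is $V+R_t^2$, where $V:=\alpha dM/(2-\alpha)$ and $R_t:=\beta K/\alpha+\beta^t\|e_0\|$ satisfy

$$V=\beta^2V+\alpha^2dM,\qquad R_t=\beta(R_{t-1}+K). \tag{6.1}$$

We show by induction on $t\ge0$ that

$$\mathbb E[\|e_t+u\|^2]\le V+(R_t+\|u\|)^2\qquad\text{for every deterministic }u\in\mathbb R^d. \tag{6.2}$$

For $t=0$ this follows from the triangle inequality, since $\|e_0\|\le R_0$. For $t\ge1$, equation (2.1) gives

$$e_t+u=\beta(e_{t-1}+w)+\alpha(T(X_t)-\lambda_t^\star),\qquad w:=\lambda_{t-1}^\star-\lambda_t^\star+u/\beta.$$

The vector $w$ is deterministic, and $\|w\|\le K+\|u\|/\beta$ by Assumption 3.3. The first summand depends only on $X_1,\dots,X_{t-1}$. The second depends only on $X_t$ and is centered by Assumption 3.1, so the two are orthogonal in $\mathbb L^2(\Omega)$. Using in turn Assumption 3.2, the induction hypothesis with shift $w$, and (6.1), we get

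$$\begin{aligned}
\mathbb E[\|e_t+u\|^2]&\le\beta^2\,\mathbb E[\|e_{t-1}+w\|^2]+\alpha^2dM\\
&\le\beta^2V+\alpha^2dM+(\beta R_{t-1}+\beta K+\|u\|)^2\\
&=V+(R_t+\|u\|)^2.
\end{aligned}$$

This proves (6.2). The case $u=0$ is (3.1), and (3.2) follows because $\beta^t\to0$ and $d\ge1$. ∎

### 6.2 Proof of (3.3)

The derivative in $\alpha$ of the right hand side of (3.2) is

$$\frac{2dK^2}{(2-\alpha)^2}\left(\frac M{K^2}-h(\alpha)\right),\qquad h(\alpha):=\left(\frac1\alpha-1\right)\left(\frac2\alpha-1\right)^2.$$

Since $h$ is strictly decreasing on $(0,1)$, it suffices to check that $\bar\alpha\in(0,1)$ and $h(\bar\alpha)=M/K^2$. The derivative is then negative before $\bar\alpha$ and positive after it.

From $\vartheta>1$ we get $1/\bar\alpha-1=(\vartheta-1)^2/(6\vartheta)>0$, so $\bar\alpha\in(0,1)$. With $c:=1+27M/K^2$, the definition of $\vartheta$ reads $\vartheta^3=c+\sqrt{c^2-1}$, whence $\vartheta^3+\vartheta^{-3}=2c$. Therefore

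$$h(\bar\alpha)=\frac{(\vartheta-1)^2}{6\vartheta}\left(\frac{\vartheta^2+\vartheta+1}{3\vartheta}\right)^2=\frac{(\vartheta^3-1)^2}{54\,\vartheta^3}=\frac{2c-2}{54}=\frac M{K^2}.\qquad∎$$
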